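# HOW SLOW CAN THE LEAST ENTERED RULE BE WHEN THERE ARE FEW ROWS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zadeh proposed the least entered rule in the hope that it would solve a linear program with $m$ rows and $n$ columns in about $m\cdot n$ pivots. The published counterexamples let $m$ grow with $n$. They do not tell what happens when the rows are few and the columns many.

We show that for every fixed $m\ge2$ the worst case, taken over nondegenerate problems and over all ways of breaking ties, is $\Theta(n^m)$ pivots. This is the order of the total number of bases. For two rows the worst case is exactly $\lfloor n^2/4\rfloor-1$.

If ties go to the lowest index, or to the largest relative cost, $\Omega(n^{m-3})$ pivots can still be required for fixed $m\ge5$. The same holds for Cunningham's rule. Up to scaling, all the examples are explicit multiple-choice knapsack linear programs.

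## Introduction

In 1980, Zadeh [12] observed that the exponential examples of Klee and Minty [10] and their successors are deformed products, in which some improving columns are neglected for a very long time. His remedy was the *least entered rule*: among the improving columns, choose one with the fewest previous entries.

In 2011, Friedmann [7] gave a superpolynomial lower bound for this rule; see also [5]. Disser, Friedmann and Hopp [4] later made the bound exponential. Both use specially designed tie-breaking. Avis and Friedmann [2] proved an exponential bound for Cunningham's rule [3], which scans the columns cyclically, and Thomas [11] treated both rules on abstract cubes. Kaibel, Mechtel, Sharir and Ziegler [9] showed that in dimension three the least entered rule can visit nearly all of the linearly many vertices.

The exponential examples have $n$ proportional to $m$ and take $2^{\Theta(m)}$ pivots. They leave room for a bound such as $f(m)\cdot n$, under which Zadeh's hope would be correct in its dependence on $n$. We ask whether any such bound survives.

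Let $L(m,n)$ be the largest number of pivots the rule can make on a nondegenerate problem with $m$ equations in $n$ non-negative variables. Any feasible starting basis is allowed, all counts start at zero, and ties may be broken in any way. We show that $L(2,n)=\lfloor n^2/4\rfloor-1$ (Theorem 1), and that

$$\Big(\frac{n}{15m}\Big)^m\le L(m,n)\le\Big(\frac{en}{m}\Big)^m\qquad(m\ge3,\ n\ge15m)$$

(Theorem 2). The upper bound merely counts bases. For fixed $m$, therefore, the rule improves on arbitrary improving pivots by at most a constant factor in the worst case. The examples come with explicit data and starting bases, as Zadeh has recently requested [13].

The ties in Theorem 2 are broken adversarially. Theorems 3 and 4 show that breaking them by index or by the standard rule saves at most three in the exponent. There the columns enter in the order $1,\dots,n,1,\dots,n,\dots$ without a single omission.

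Our examples have their columns divided into groups, and take the form

$$\max\sum_j c_jx_j,\qquad \sum_{j\in G}x_j=1\ \text{ for each group }G,\qquad\sum_ja_jx_j=b,\qquad x\ge0.\tag{1}$$

Such problems can be solved in linear time by other means [6]. As in [8], we picture column $j$ as the point $(a_j,c_j)$. Like the constructions in [4, 7], ours simulate counters, but they do not pass through Markov decision processes.

One elementary fact is used throughout. Suppose two bases differ in one column and both have strictly positive basic variables. Then entering the new column at the first basis leads to the second, with no tie in the ratio test. The column is improving exactly when the objective rises.

## Deformed Products

The following assertion, presumably folklore, confirms that the rule is immune to the classical constructions.

Suppose a nondegenerate problem has a feasible region which is combinatorially a product $V_1\times\cdots\times V_r$. Let block $i$ consist of the variables corresponding to facets of $V_i$. Suppose also that whether a variable of block $i$ is improving depends only on the vertices occupied in $V_i,\dots,V_r$. Iterated deformed products in the sense of Amenta and Ziegler [1] have this property, since corresponding edges in the copies of the newest factor are parallel.

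**Assertion 1.** On such a problem the least entered rule makes at most $n\sum_i(f_i-1)$ pivots, where $f_i$ is the number of vertices of $V_i$. If the factors are polygons or simplices, this is less than $n^2$.

*Proof.* Call a pivot *leading* if it is made in the highest block containing an improving variable. Blocks above this one never move again. The leading pivots in block $i$ therefore follow one acyclic orientation of $V_i$, and number at most $f_i-1$.

Cut the run after each leading pivot. The variable which ends a piece is improving throughout the piece, and its count does not change until the end. No variable with a larger count can be chosen meanwhile. Hence the largest count rises by at most one per piece. ⊠

## Problems with Two Rows

Take (1) with a single group, $b=0$, and

$$(a_j,c_j)=\big((-3)^j,\ j\big),\qquad j=1,\dots,n.$$

The feasible bases are the pairs $i<j$ with $d=j-i$ odd. Such a pair has objective value $i+d/(1+3^d)$. The fraction is less than one and decreases with $d$.

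**Theorem 1.** For $n\ge4$, $L(2,n)=\lfloor n^2/4\rfloor-1$. This value is attained with ties broken by a fixed list.

*Proof.* In a nondegenerate problem with two rows, a feasible basis has one column on each side of the line spanned by the right hand side. So there are at most $\lfloor n^2/4\rfloor$ feasible bases.

Our problem has exactly this many. In order of objective value, $i$ increases, and for each $i$ the index $j$ decreases to $i+1$. Consecutive pairs share a column, so they form an improving path. It starts at $\{1,E\}$, where $E$ is the largest even index.

Let phase $i$ consist of the pivots arriving at pairs with smaller index $i$. It enters, in decreasing order, the columns above $i$ whose parity is opposite to that of $i$ (except $E$ in phase 1). Only those among them not yet entered in the phase, and the columns above $i$ of the same parity as $i$, can be improving.

At the start of the phase, columns of the first kind have count $\lfloor(i-1)/2\rfloor$, and those of the second have count $\lceil(i-1)/2\rceil$. The one exception is $E$, whose count is smaller by one when $i\ge2$.

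Break ties by the following list: the even columns other than $E$ in decreasing order, the odd columns in decreasing order, and finally $E$. For odd $i$ the rule then takes $E$ first (if $i\ge3$), followed by the other even columns. For even $i$ it takes the odd columns, since $E$ loses its ties with them. Thus it follows the whole path. ⊠

## The Counter Construction

Let $m\ge3$, $k=m-1$ and $q\ge2$. There are $k$ groups, numbered $0,\dots,k-1$, and each stores one digit of a number in base $q$. Put

$$C=4k(q^k+1),\qquad \varepsilon=\frac1{4C},\qquad b=1.$$

Table 1 lists the $n=5k(q+1)$ columns.

| column of group $g$ | $a$ | $c$ |
|---|---|---|
| $Z(g,v)$ | $0$ | $4kq^gv$ |
| $Y(g,v,\lambda)$, $\lambda=0,2$ | $1-\varepsilon$ | $4kq^gv+4g+\lambda$ |
| $Y(g,v,\lambda)$, $\lambda=1,3$ | $1+\varepsilon$ | $4kq^gv+4g+\lambda$ |

Table 1: The columns, for $v=0,\dots,q$.

All costs are integers in $[0,C)$. No choice of one column from each group has $\sum a_j=1$, so the problem is nondegenerate.

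At each basis we visit, one group puts nearly all its weight on $Y$ columns. We say that it holds the *token*. The last row is then within $\varepsilon$ of being satisfied, and one more column takes up the difference. This position in the basis can be handed from column to column with almost no gain. Passing the token around the groups gives every column such a turn.

A *state* $(g;v_0,\dots,v_{k-1})$ lists the token holder and the digits. Its successor $(g';v'_0,\dots,v'_{k-1})$ is obtained as follows.

- If $g<k-1$, the token passes to $g+1$. If moreover $v_g=q$, then $v_g$ becomes $0$ and $v_{g+1}$ rises by one.
- If $g=k-1$, the token passes to $0$ and $v_0$ rises by one.

Each change of state adds exactly one to

$$\Phi=g+k\sum_hq^hv_h .$$

A *round* is one circuit of the token. Starting from $(0;0,\dots,0)$, each round adds one to the stored number. During the first $q^k$ rounds only the token holder's digit can equal $q$, so all digits stay in range.

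**Theorem 2.** The problem of Table 1 has an improving path consisting of $q^{m-1}$ rounds, each of which enters every column exactly once. This path obeys the least entered rule for a suitable breaking of ties. Consequently, for $m\ge3$ and $n\ge15m$,

$$(n/15m)^m\le L(m,n)\le(en/m)^m .$$

*Proof.* Fix a state and write $Y_\lambda=Y(g,v_g,\lambda)$. The bases belonging to this state contain $Z(h,v_h)$ for all $h\ne g$, together with a pair of one of three types.

(i) The pair $Y_\lambda,Y_{\lambda+1}$. Both have value $1/2$, and the objective is $4\Phi+\lambda+1/2$.

(ii) $Y_\lambda$ with $\lambda$ odd, and any column $Z=Z(g,v)$. Then $Z$ has value $\varepsilon/(1+\varepsilon)$, at the expense of $Y_\lambda$. Put $d=c(Z)-c(Y_\lambda)$.

(iii) $Y_\lambda$ with $\lambda$ even, and any column $Y=Y(h,v,\mu)$ with $h\ne g$. Then $Y$ has value $\varepsilon/a(Y)$, at the expense of $Z(h,v_h)$. Put $d=c(Y)-c(Z(h,v_h))$.

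In each case all basic variables are positive. In cases (ii) and (iii) the objective is

$$4\Phi+\lambda+\delta,\qquad\delta=\frac{\varepsilon d}{1\pm\varepsilon}.$$

Here $d$ is an integer with $|d|<C$, and $d/(1\pm\varepsilon)$ is within $1/3$ of $d$. Hence $|\delta|<1/4$, and a larger $d$ gives a larger $\delta$ whatever the signs in the denominators.

Let $Z'=Z(g,v'_g)$ and $Y'=Y(g',v'_{g'},0)$. Begin at a basis of type (iii) with $\lambda=0$, and pivot as in Table 2. A column is called *reserved* if it is entered in step 1, 3, 5 or 7 for some state of the present round. The counter alone determines which columns these are.

| step | enters | leaves | new objective |
|---|---|---|---|
| 1 | $Y_1$ | the $Y$ column of another group | $4\Phi+1/2$ |
| 2 | all $Z(g,\cdot)$ except $Z'$, by increasing cost | $Y_0$, then the previous entrant | $4\Phi+1+\delta$ |
| 3 | $Y_2$ | the previous entrant | $4\Phi+3/2$ |
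| 4 | all unreserved $Y(g',\cdot,\cdot)$, by increasing cost | $Y_1$, then the previous entrant | $4\Phi+2+\delta$ |
| 5 | $Y_3$ | the previous entrant | $4\Phi+5/2$ |
| 6 | $Z'$ | $Y_2$ | $4\Phi+3+\delta$ |
| 7 | $Y'$ | $Z(g',v_{g'})$ | $4\Phi+4+\delta$ |

Table 2: The pivots from one state to the next.

Steps 1 to 6 produce bases of types (i)–(iii) for the present state. Step 7 produces a basis of type (iii) with $\lambda=0$ for the next state, its pair being $Y',Y_3$. Within steps 2 and 4 the integer $d$ strictly increases. Thus the objective rises at every pivot.

In one round, steps 2 and 6 enter each $Z$ column once. Steps 1, 3, 5 and 7 enter four $Y$ columns of each group, which are distinct because their values of $\lambda$ differ. Step 4 enters the remaining $Y$ columns. So an entering column always has the smallest count of all columns, and the least entered rule is obeyed.

Given $n\ge15m$, take $q=\lfloor n/5k\rfloor-1$. Then $q\ge2$ and $q\ge n/15m$. Fill the problem out to $n$ columns with copies of $Z(0,0)$ whose cost is so low that they never improve on this path. The path has $5k(q+1)q^k\ge q^m$ pivots. Finally, no run has more than $\binom nm\le(en/m)^m$ pivots. ⊠

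Taking $q=2$ gives an exponential example with $15(m-1)$ columns.

## Fooling a Fixed Order

In Table 2 the columns $Z'$ and $Y'$ are held back until they are needed, so the tie-breaking depends on the state. With a fixed order, the ratio test must decide when a digit changes. We arrange this at the cost of three rows.

**Theorem 3.** For $m\ge5$ and $q\ge1$ there is a problem (1) with $m$ rows and $n$ columns, $q\le n\le4000(m-4)q$, with the following property. From a suitable basis, the columns can be entered in the order $1,\dots,n$ for $q^{m-4}$ consecutive rounds, every pivot being nondegenerate and improving.

The proof occupies this section and the next two. We first write a counter as a fixed list of instructions.

Let $k=m-4$, $K=k+2$ and $Q=16kq+5$. There are integer registers $0,\dots,K$. Register 0 holds $0$ or $1$. Register 1 ranges over $[-Q,Q]$, and register 2 over $[-4,4]$. The *digits* $3,\dots,K$ hold numbers $4y$, with $y$ an integer and $|y|\le4q$.

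A *transfer* $(A:u\to u';\ B:v\to v')$ satisfies

$$A>B,\qquad|u'|<|u|,\qquad u+v=u'+v'.$$

It *fires*, making both changes, if $A$ holds $u$ and $B$ holds $v$. Otherwise it does nothing.

For $y\neq0$, let $s(y)$ have absolute value $|y|-1$. Its sign is opposite to that of $y$ if $|y|\le2q$, and the same otherwise. The program is given in Table 3.

| | transfers |
|---|---|
| (a) | $(g:4y\to4s(y);\ g-1:0\to4y-4s(y))$, for $g=K,\dots,4$ in this order |
| (b) | $(3:4y\to4y-4\,\mathrm{sgn}\,y;\ 2:0\to4\,\mathrm{sgn}\,y)$ |
| (c) | $(2:\pm4\to3;\ 1:v\to v\pm4-3)$ |
| (d) | $(2:3\to2;\ 0:0\to1)$ |
| (e) | $(2:2\to-1;\ 1:v\to v+3)$ |
| (f) | $(2:-1\to0;\ 0:1\to0)$ |

Table 3: One pass. Each line lists all $y\ne0$, or all $v$, for which the contents are in range.

Initially register $K$ holds $8q$, register 1 holds $-8q$, and the others hold zero. The contents always sum to zero, so register 1 is never asked to leave its range.

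**Assertion 2.** Transfers (d) and (f) fire in each of the first $q^k$ passes.

*Proof.* Suppose a pass begins with registers 0 and 2 at zero and some digit nonzero. A nonzero digit is unchanged until its own transfers are reached. If digit $g\ge4$ is nonzero then, digit $g-1$ is nonzero afterwards. Hence digit 3 is nonzero at (b). Exactly one transfer from each of (b)–(f) then fires, and registers 0 and 2 return to zero.

A digit is reloaded only when it is zero, and each of its own transfers lowers its $|y|$ by one. Thus the passes continue until every load has been run down to zero.

Call a load *large* if $|y|\ge2q$. A large load of digit $g\ge4$ passes through $|y|=2q,\dots,q+1$. Each of these values gives digit $g-1$ a load of size $2|y|-1>2q$. Digit $K$ starts with a large load, so digit 3 receives at least $q^{k-1}$ of them. Each lasts at least $2q$ passes. ⊠

## The Columns of the Periodic Problem

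Each register becomes a group, and $b=0$. This gives $K+2=m$ rows. A column of group $g$ has a *position* $x$ in the range of the register, and an *offset* $\omega$ with $|\omega|\le3$. We call it a column at $(g,x)$. Its abscissa is

$$a=x+\varepsilon\omega\quad(g=0),\qquad a=x-\varepsilon\omega\quad(g\ge1),$$

with a new $\varepsilon$ given below.

The columns are listed in *turns*. A turn consists of three columns of group 0 followed by one *main* column. The list opens with two idle turns for every $(g,x)$ with $g\ge1$, whose main columns are at $(g,x)$. The transfers then follow in order.

- A transfer with $B\ge1$ has six turns, with main columns at
$$(A,u),\ (B,v),\ (A,u'),\ (B,v'),\ (A,u),\ (B,v).$$
The first two main columns are *marked*. The fourth turn is a *gate*.
- A transfer with $B=0$ has one turn, with main column at $(A,u')$. It is followed by a *closing* column at $(0,v')$, with offset $3$ and cost $0$.

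Put $\sigma=\mathrm{sgn}(u'-u)$ in the turns of a transfer, and $\sigma=1$ in idle turns.

There are at most $137kq$ transfers with $B\ge1$, and at most $61kq$ pairs $(g,x)$ with $g\geq 1$. So the number $N$ of turns is at most $946kq$, and $q\le n=4N+2\le4000kq$. Put

$$W=7Q,\qquad P=3QW^K,\qquad\varepsilon=\frac1{30NP},\qquad H=10P\varepsilon .$$

The main column of turn $t$ has offset $t/(5KN)$, plus $\sigma$ if it is marked. These offsets are all distinct. If the column lies in group $g$, its cost is $-W^ga^2$. Let $p_t=-2W^ga$ be the slope of the tangent to this parabola at the column.

The other three columns of turn $t$ are given in Table 4. Their position is $0$ up to and including the turn of (d), and $1$ afterwards.

| | offset $\omega$ | cost |
|---|---|---|
| first | $-3\sigma$ | $(2t-1)H$ |
| second | $3\sigma$, or $3\sigma/2$ at a gate | $2tH+p_t\varepsilon\omega$ |
| third | $-3\sigma$ | $2tH+p_t\varepsilon\omega$ |

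Table 4: The columns of group 0 in turn $t$.

In a group $g\ge1$, all chords and tangents have slope at most $3QW^g\le P$ in absolute value. The costs in group 0 lie in $[0,1]$, so its chords between different positions obey the same bound with $g=0$.

In a transfer, $u+u'$ is a nonzero integer of sign $-\sigma$. Hence the slope $p$ of any chord from $(A,u)$ to $(A,u')$ satisfies

$$\sigma p\ge W^A/2>3QW^B.\tag{2}$$

## The Periodic Pivot Sequence

Let the registers hold $r_0,\dots,r_K$. Choose a *current* column at $(g,r_g)$ for each $g\ge1$. Let $\rho$ be the sum of their offsets; we shall always have $|\rho|<3$.

A column at $(0,r_0)$ is *near*, and its *side* is $\mathrm{sgn}(\omega-\rho)$. A column at $(g,x)$ with $x\ne r_g$ is *far*, and its side is $\mathrm{sgn}(x-r_g)$. A *standard basis* consists of the current columns and two *extra* columns on opposite sides, at least one of them near.

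All its basic variables are positive. If both extras are near, they are mixed so that their mean offset is $\rho$. Otherwise the far one has value $\varepsilon(\rho-\omega)/\Delta\in(0,1)$. Here $\omega$ is the offset of the near one, and $\Delta$ is the abscissa of the far one minus that of the other basic column in its group.

Let $p$ be the slope between the two basic columns which share a group. The relative cost of column $j$ is

$$\bar c_j=c_j-c_i-p(a_j-a_i),\tag{3}$$

where $i$ is any basic column in the group of $j$.

*Proof of Theorem 3.* We show that entering the columns in order executes the program. The following conditions will hold before each turn $t$.

1. The basis is standard for the present contents, and $|p|\le P$.
2. Each near extra costs at most $(2t-2)H+3P\varepsilon$.
3. Each current column is the one at its group and position which was entered most recently.
4. Any marked current column belongs to the transfer in progress.

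By condition 4, $\sigma\rho$ is within $1/5$ of the number of marked current columns, which is 0, 1 or 2. Call a gate *open* if this number is 2. By Assertion 2, the columns of Table 4 are near when their turn comes.

To start, take as current columns the last listed ones at the initial contents. They are unmarked, and we regard them as the most recently entered. Take as extras the closing column of (f) and any column at $(2,-1)$.

*A turn other than an open gate.* The first and third columns are on side $-\sigma$, and the second is on side $\sigma$. Each replaces the extra on its side.

By (3), the first has relative cost at least $H-3P\varepsilon-6P\varepsilon>0$. Afterwards $\sigma p\le P$: the other extra is either far, giving $|p|\le P$, or near and cheaper, giving $\sigma p<0$. The same estimate therefore applies to the second column, compared with the first. The third has the same abscissa as the first and a larger cost, so it too is improving.

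Now $p=p_t$. By condition 3 and the idle turns, the main column is not current. Let $a$ be its abscissa and $a'$ that of the current column of its group $g$. Then (3) gives the relative cost $W^g(a-a')^2>0$.

If the main column is far, it replaces the extra on its side. Otherwise it replaces the current column, and $\rho$ stays strictly between the offsets of the extras. (At a gate this holds because the main column is unmarked.) In neither case do the contents change.

It follows that a gate is open exactly when its transfer should fire. If it is not open, the last two turns of the transfer remove any marked current column.

*An open gate.* The preceding turn has made the column at $(A,u')$ the extra on side $\sigma$, so $p$ satisfies (2). Since $\sigma\rho>3/2$, all three columns of Table 4 are on side $-\sigma$. Each replaces the near extra, and $p$ does not change. The first two are improving by the estimate above. The third has relative cost $\frac92\varepsilon\,\sigma(p-p_t)$, which is positive by (2).

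*Firing.* It remains to enter the column at $(B,v')$, which is either the main column of an open gate or a closing column. In both cases the far extra is at $(A,u')$.

Let $p'$ be the slope, and $\Delta$ the change of abscissa, from the basic column of group $B$ to the entering one. Since $\Delta$ has sign $-\sigma$, the relative cost is $|\Delta|\,\sigma(p-p')$. This is positive by (2).

Change the contents to $u'$ and $v'$. The column at $(A,u')$ becomes current. The entering column becomes current if $B\ge1$, and becomes the near extra if $B=0$. The old basic columns at $(A,u)$ and $(B,v)$ are now far, on opposite sides. Keeping the one opposite to the near extra gives a standard basis, so the other one leaves. No marked column remains current.

Conditions 1–4 are preserved in every case. After (f) the only near extra has cost zero, so they hold again for $t=1$. Assertion 2 now gives $q^k$ rounds. ⊠

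## Ties by Index or by the Standard Rule

**Theorem 4.** Let $m\ge5$ and $n\ge4000m$. Each of the following rules makes at least $\lfloor n/4000m\rfloor^{m-3}$ nondegenerate pivots on some problem with $m$ rows and $n$ columns:

- the least entered rule with ties going to the lowest index;
- the least entered rule with ties going to the largest relative cost;
- Cunningham's rule.

*Proof.* Apply Theorem 3 with $q=\lfloor n/4000m\rfloor$, and append columns which never improve on its path. The path has at least $q^{m-3}$ pivots.

When column $j$ is due, it is improving and next in the cyclic order, so Cunningham's rule takes it. Among the original columns, those before $j$ have been entered once more than $j$, and those after it equally often. So the first rule takes it also.

For the second rule we scale the variables, as Klee and Minty did [10, 12]. Multiply column $j$ and its cost by $\theta^j$. This preserves the feasible bases and multiplies $\bar c_j$ by $\theta^j$. For small $\theta>0$, the positive relative costs at every basis of the path decrease with the index, so the first two rules agree. ⊠

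We have not determined the exact exponent for these three rules when $m\ge3$. Ties broken by the maximum increase rule are not covered.

## Testing the Problems

The smallest case of Table 1 has $m=3$, $q=2$, $n=30$ and $\varepsilon=1/160$. Start from the basis $Z(1,0)$, $Y(0,0,0)$, $Y(1,0,0)$, whose objective value is $4/159$. Table 5 shows the first fifteen pivots. The four rounds take 120 pivots, which already exceeds $m\cdot n$.

| entering columns | objective |
|---|---|
| $Y(0,0,1)$ | 0.500 |
| $Z(0,1),\ Z(0,2)$ | 1.043, 1.093 |
| $Y(0,0,2)$ | 1.500 |
| $Y(1,1,0),\dots,Y(1,1,3),\ Y(1,2,0),\dots,Y(1,2,3)$ | 2.126, …, 2.242 |
| $Y(0,0,3)$ | 2.500 |
| $Z(0,0)$ | 2.981 |
| $Y(1,0,0)$ | 4.019 |

Table 5: The first passing of the token.
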